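# The Normalized Mean Shift and Scale Selection Beyond the Normal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We present two extensions of the scale selection theorem of Comaniciu, Ramesh and Meer, by which the bandwidth normalized mean shift of a spherical normal density is largest at the standard deviation. Both keep its normal kernel and its large sample limit. The first replaces the normal density by any log-concave density. Outside a set of probability η, the selected bandwidth equals the largest standard deviation up to a factor polynomial in 1/η and in the condition number of the covariance, and independent of the dimension. The second turns the original theorem into an equivalence: a probability distribution that selects the same bandwidth on a set of positive volume must be spherical normal. We also treat distant clutter and nearly normal densities, and show by examples that neither the factor nor the exceptional set can be removed.

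## 1 Motivation for Leaving the Normal Model

The mean shift procedure needs a bandwidth, and Comaniciu, Ramesh and Meer [5] proposed to read it from the mean shift itself. At each point they take the bandwidth that maximizes the length of the shift divided by the bandwidth. Their justification, Theorem 1 of [5], assumes an exactly normal density. Clusters, however, can be skewed, flat or sharply bounded, and feature spaces can have many dimensions. In this paper we determine what the rule does in such cases.

We begin by recalling the rule and its known extensions. Section 2 shows that it finds the right order of magnitude for well conditioned log-concave densities, uniformly in the dimension. Section 3 identifies all the cases in which it is exact. The longer proofs are in the Appendix.

### 1.1 The Normalized Mean Shift

Let the data have distribution $P$ on $R^d$. The large sample limit of the mean shift vector, computed with a normal kernel of bandwidth $h$, is

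$$M_h(x)=\frac{\int (y-x)\,e^{-\|y-x\|^2/2h^2}\,dP(y)}{\int e^{-\|y-x\|^2/2h^2}\,dP(y)} . \tag{1}$$

We write

$$m(x;h)=\|M_h(x)\|/h \tag{2}$$

and call any maximizer of $h\mapsto m(x;h)$ a *selected scale* at $x$. For $P=N(\mu,\sigma^2 I)$,

$$m(x;h)=\frac{h}{\sigma^2+h^2}\,\|x-\mu\| , \tag{3}$$

so the selected scale at every $x\ne\mu$ is $\sigma$. This is Theorem 1 of [5].

As in [5], we study the limit (1). For fixed $x$, the sample version of (2) converges almost surely, uniformly on compact ranges of positive bandwidths. Its maximizers over such a range therefore accumulate only at those of (2).

### 1.2 Anisotropic and Scale-Space Extensions

Comaniciu [4] extended the theorem to $N(\mu,\Sigma)$ and bandwidth matrices $H$, showing that the normalized shift is maximized at $H=\Sigma$. Okada, Comaniciu and Krishnan [13] obtained related criteria for normalized scale-space derivatives, in the tradition of Lindeberg [12]. Bugeau and Pérez [3] adapted the method of [4] to heterogeneous features.

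The guarantees behind [3, 4, 13] still come from a normal model, whose smoothed density has a closed form. We know of no earlier guarantee for the rule over a nonparametric class of densities, and of no converse.

## 2 Log-Concave Scale Selection

### 2.1 Definitions

A density $f$ is *log-concave* if $\log f$ is concave, the value $-\infty$ being allowed. Examples are the normal, exponential, Laplace and logistic densities, and the uniform density on any convex body. The class is closed under marginals and convolution [14].

Let $f$ have mean $\mu$ and covariance $\Sigma$. We denote the largest eigenvalue of $\Sigma$ by $\sigma^2$ and the smallest by $\sigma^2/\kappa^2$. The spherical case is $\kappa=1$. The letters $C,c$ stand for positive universal constants, which may change from line to line.

We use one deep result, the slicing theorem of Klartag and Lehec [10], which builds on Guan [9]. There is a universal $C_0\ge1$ such that every log-concave density $q$ on $R^k$, $k\geq 1$, satisfies

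$$\sup q\le C_0^{\,k}\,(\det \mathrm{Cov}\,q)^{-1/2}. \tag{4}$$

Formulas (5) and (6) of [10] give this bound at the mean of $q$, and the supremum is at most $e^k$ times the value at the mean [8].

### 2.2 Properties of the Log-Concave Mean Shift

By translation and scaling, assume in this subsection that $\mu=0$ and $\sigma=1$. Then $D=\mathrm{tr}\,\Sigma$ satisfies $\max(1,d/\kappa^2)\le D\le d$.

Put $t=h^2$. Let $X$ have density $f$, let $Z$ be an independent standard normal vector, and let $p_t$ be the density of $Y=X+hZ$. Then

$$M_h=t\,\nabla\log p_t,\qquad a(y):=y+M_h(y)=E[X\mid Y=y]. \tag{5}$$

The Jacobian of $a$ is $\mathrm{Cov}(X\mid Y=y)/t$, and $\log p_t$ is concave. Hence $0\preceq-\nabla M_h\preceq I$. Integrating along a segment gives $M_h(y)-M_h(x)=-A(y-x)$, with $A$ symmetric and $0\preceq A\preceq I$. Since $A^2\preceq A$,

$$\|M_h(y)-M_h(x)\|^2\le-(M_h(y)-M_h(x))\cdot(y-x). \tag{6}$$

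In particular, $M_h$ is 1-Lipschitz. At $x=0$ the weight in (1) decreases with $\|y\|$, so the weighted mean of $\|y\|^2$ is at most $D$ and $\|M_h(0)\|\le\sqrt D$. Thus

$$m(x;h)\le(\|x\|+\sqrt D)/h . \tag{7}$$

This rules out large bandwidths. Two further properties are proved in the Appendix. The first says that a moderate bandwidth gives a strong response at most points.

**Lemma 1** *There is a universal $C_1\ge1$ such that, for $R\ge1$, $0<\varepsilon\le1$ and $h=R/\varepsilon$,*

$$\Pr\left\{\|X\|\le R\sqrt D,\ \ \|M_h(X)\|\le\varepsilon\sqrt D\right\}\le C_1\varepsilon .$$

The second says that all small bandwidths give a weak response. No smoothness of $f$ is needed.

**Lemma 2** *For $0<h_0\le\kappa^{-2}$,*

$$E\sup_{0<h\le h_0}m(X;h)^2\le C\,d\,(\kappa^2h_0)^{1/3}.$$

### 2.3 Dimension-Free Scale Selection

**Theorem 1** *There is a universal constant $C$ with the following property. Let $f$ be a log-concave density on $R^d$ whose covariance has extreme eigenvalues $\sigma^2/\kappa^2\le\sigma^2$, and let $0<\eta<1$. For all $x$ in a set of $f$-probability at least $1-\eta$, the function $m(x;\cdot)$ attains its maximum over $(0,\infty)$, and every maximizer satisfies*

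$$\frac{\eta^{18}}{C\kappa^{8}}\;\sigma\ \le\ h\ \le\ \frac{C}{\eta^{3}}\;\sigma . \tag{8}$$

**Proof** Take $\mu=0$, $\sigma=1$, and set

$$R=\frac{2}{\sqrt\eta},\qquad \varepsilon=\frac{\eta}{4C_1},\qquad h_1=\frac R\varepsilon,\qquad \gamma=\frac{\varepsilon^2}{R}=\frac{\eta^{5/2}}{32C_1^2}.$$

By Markov's inequality and Lemma 1, outside a set of probability at most $\eta/2$ we have

$$\|x\|\le R\sqrt D,\qquad m(x;h_1)>\gamma\sqrt D . \tag{9}$$

Let $h_+=8R/\gamma$, which is a constant multiple of $\eta^{-3}$, and let $h_-=c\,\eta^{18}\kappa^{-8}$. By Lemma 2 and $d\le\kappa^2D$,

$$\Pr\Big\{\sup_{h\le h_-}m(X;h)>\tfrac14\gamma\sqrt D\Big\}\le\frac{C\kappa^2(\kappa^2h_-)^{1/3}}{\gamma^2}\le\frac\eta2$$

if $c$ is small enough. Remove this set too. At the remaining points, using (7) for the large bandwidths,

$$m(x;h)\le\tfrac14\gamma\sqrt D\qquad\text{for all }h\notin(h_-,h_+). \tag{10}$$

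Since $m$ is continuous in $h$, (9) and (10) show that its maximum is attained, and only in $(h_-,h_+)$. ∎

For example, when $\Sigma=\sigma^2I$, the rule recovers $\sigma$ within a universal factor at 99% of the points, for every log-concave shape in every dimension. The upper bound in (8) does not involve the condition number.

The rule is meant to be local. The gap between (9) and (10) lets us add arbitrary data away from the cluster.

**Corollary** *Let $P=\omega P_1+(1-\omega)P_2$ with $0<\omega\le1$, where $P_1$ has the density $f$ of Theorem 1 and $P_2$ is any distribution with no mass within distance $r$ of $\mu$. For a large enough universal $C$, suppose that $\bar h\ge C\sigma/\eta^3$ and*

$$r\ge C\left(\sqrt{\mathrm{tr}\,\Sigma/\eta}+\bar h\sqrt{\log(2/\omega\eta)}\right).$$

*Then, on a set of $P_1$-probability at least $1-\eta$, the normalized mean shift of $P$ attains its maximum over $(0,\bar h]$, and every maximizer satisfies (8).*

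**Proof** Keep the notation above, so that $M_h$ refers to $P_1$, and let $x$ satisfy (9) and (10). For large $C$ we have $r\ge8R\sqrt D$. Hence $\|y-x\|\ge r/2\ge\|M_h(x)\|$ for $P_2$-almost every $y$, and

$$\int\|y-x-M_h(x)\|\,e^{-\|y-x\|^2/2t}dP_2(y)\le2\sup_{s\ge r/2}se^{-s^2/2t}\le2h\,e^{-r^2/16t}.$$

By Jensen's inequality, the denominator of (1) for $P$ is at least $\omega e^{-(\|x\|^2+D)/2t}\ge\omega e^{-r^2/64t}$. For $h\le\bar h$, the normalized shifts of $P$ and $P_1$ therefore differ by at most $(2/\omega)e^{-3r^2/64\bar h^2}$. For large $C$ this is at most $\gamma/4\le\gamma\sqrt D/4$. The response of $P$ thus exceeds $\frac34\gamma\sqrt D$ at $h_1$, and is at most $\frac12\gamma\sqrt D$ on $(0,\bar h]\setminus(h_-,h_+)$. ∎

### 2.4 Scale Selection Examples

**The exceptional set is necessary.** Let $f(y)=e^{-y}$ for $y>0$, so that $\sigma=1$. Let $\psi$ be the standard normal density divided by its distribution function. For $x>0$,

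$$M_h(x)/h=\psi(x/h-h)-h .$$

Since $M_h(x)\ge-\min(h^2,x)$, this is at least $-\sqrt x$. Since $\psi$ decreases, it is at most $b(h)=\psi(-h)-h$. The function $b$ is the mean residual life of the normal law. It is strictly decreasing, with $b'(0)=2/\pi-1$.

At $h=\sqrt x$ we have $M_h(x)/h=b(0)-\sqrt x$. For small $x$, every selected scale therefore satisfies $b(h)\ge b(0)-\sqrt x$, and so $h\le C\sqrt x$. The points $x\le2\eta$ have probability greater than $\eta$ when $\eta$ is small. Hence the lower limit in (8) must tend to zero at least as fast as $\sqrt\eta$.

**The factor persists in high dimension.** Let $f$ be uniform on the centered ball of radius $\sqrt{d+2}$, so that $\Sigma=I$. Write $x=r\sqrt d\,e_1$. Under $f$, $r\to1$ in probability. In the variables $s=y_1/\sqrt d$ and $q=(\|y\|^2-y_1^2)/d$, the weight in (1) is proportional to

$$q^{(d-3)/2}\exp\left(-d\,[(s-r)^2+q]/2t\right),\qquad q>0,\quad s^2+q\le1+2/d .$$

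The limiting exponent $\frac12\log q-[(s-1)^2+q]/2t$ is strictly concave, and its free maximum $(1,t)$ violates $s^2+q\le1$. Its constrained maximum thus lies on $q=1-s^2$, at the $s\in(0,1)$ with $t=(1-s^2)/s$. Laplace's method gives, as $d\to\infty$ and $r\to1$,

$$\frac{m(x;h)^2}{d}\to\frac{(1-s)^2}{t}=\frac{s(1-s)}{1+s},$$

uniformly on compact ranges of $t$. The limit has its unique maximum at $s=\sqrt2-1$, where $t=2$. Theorem 1 confines the maximizers to a compact range independent of $d$, with probability as close to one as we wish. The selected scale therefore converges in probability to $\sqrt2\,\sigma$.

## 3 Exact Scale Selection

### 3.1 Motivation

In the last example the selected scale is nearly the same at most points, although the density is not normal. One may ask whether it can be exactly the same, at least in some region. We answer this without assuming log-concavity, moments, or even a density.

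Lines and sheets in an image are naturally described by measures of infinite mass. We therefore call a nonzero Borel measure $P$ *admissible* if $\int e^{-\varepsilon\|y\|^2}dP(y)<\infty$ for all $\varepsilon>0$. Every probability distribution is admissible, and (1) remains meaningful.

### 3.2 Characterization of the Normal Model

**Theorem 2** *For an admissible measure $P$ on $R^d$ and $\sigma>0$, the following are equivalent.*

1. *$P$ has a density proportional to $\exp(-\|\Pi(y-\mu)\|^2/2\sigma^2)$, for some $\mu$ and some orthogonal projection $\Pi$.*
2. *The bandwidth $\sigma$ maximizes $m(x;\cdot)$ for every $x$.*
3. *The bandwidth $\sigma$ is a stationary point of $m(x;\cdot)^2$ for all $x$ in a set of positive Lebesgue measure.*

*If $P$ is a probability distribution, they hold exactly when $P=N(\mu,\sigma^2I)$ for some $\mu$.*

**Proof** Under statement 1, formula (3) holds with $\Pi(x-\mu)$ in place of $x-\mu$. This gives statement 2, which implies statement 3.

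Assume statement 3, and scale so that $\sigma=1$. Let $p_t$ be the convolution of $P$ with the $N(0,tI)$ density, and put $p=p_1$. From $m^2=t\|\nabla\log p_t\|^2$ and $\partial_tp_t=\frac12\Delta p_t$ we obtain $\partial_t m^2|_{t=1}=N/p^3$, where

$$N=p\,\nabla p\cdot\nabla p+p\,\nabla p\cdot\nabla\Delta p-(\nabla p\cdot\nabla p)\,\Delta p . \tag{11}$$

Extend the dot product bilinearly to $\mathbb C^d$. Then

$$p(z)=(2\pi)^{-d/2}\int e^{-(z-y)\cdot(z-y)/2}\,dP(y)$$

is entire and positive on $R^d$. The inequality $\|x-y\|^2\ge\frac12\|y\|^2-\|x\|^2$ gives $|p(z)|\le Ke^{\|z\|^2/2}$ for some finite $K$. The entire function $N$ vanishes on a subset of $R^d$ of positive measure, so it vanishes identically.

We show in the Appendix (Lemma 5) that $p$ then has no complex zeros. We conclude as in the classical proof of Cramér's theorem [6]. Write $p=e^u$, with $u$ entire and real on $R^d$. Since $\mathrm{Re}\,u\le\log K+\|z\|^2/2$, the Borel–Carathéodory inequality on complex lines through the origin shows that $u$ is a polynomial of degree at most two.

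Write $\nabla u=b-Ax$ with $A$ real and symmetric. The identity $N=0$ becomes

$$(b-Ax)^\top(I-2A)(b-Ax)=0\qquad\text{for all }x .$$

Its quadratic part gives $A^2=2A^3$, so $A=\Pi/2$ for an orthogonal projection $\Pi$. The identity then reduces to $(I-\Pi)b=0$. Thus $p$ is proportional to $\exp(-\|\Pi(x-2b)\|^2/4)$, which is the smoothed form of the density in statement 1, with $\mu=2b$.

Finally, $p$ determines $P$, because $p(x)e^{\|x\|^2/2}$ is a fixed multiple of the Laplace transform of the finite measure $e^{-\|y\|^2/2}dP(y)$. Finite mass forces $\Pi=I$. ∎

The substitution $y\mapsto H^{-1/2}y$ also gives a converse to the anisotropic theorem of [4]. If one bandwidth matrix $H$ maximizes the normalized mean shift of a probability distribution on a set of positive volume, even just among the multiples of $H$, then the distribution is normal with covariance $H$.

### 3.3 Nearly Normal Densities

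Exactness is lost gradually when the curvature of $\log f$ is allowed to vary.

**Theorem 3** *Let $f=e^{-V}$ be a density with mean $\mu$, where $V$ is twice continuously differentiable and*

$$\frac{I}{(1+\delta)\sigma^2}\preceq\nabla^2V\preceq\frac I{\sigma^2}$$

*for some $\sigma>0$ and $\delta\ge0$. If $x\ne\mu$ and $\varepsilon=\delta\,(1+\sigma\sqrt d/\|x-\mu\|)<1$, then every selected scale at $x$ satisfies*

$$\frac12\left(\frac h\sigma+\frac\sigma h\right)\le\frac{1+\varepsilon}{1-\varepsilon}. \tag{12}$$

**Proof** Take $\mu=0$, $\sigma=1$. If the Hessian of the negative logarithm of a density lies between $\alpha I$ and $\beta I$, with $\alpha>0$, its covariance lies between $I/\beta$ and $I/\alpha$. These are the Cramér–Rao and Brascamp–Lieb [2] inequalities. Applied to $X$ given $Y$ in (5), they give

$$\frac{t}{1+\delta+t}\,I\preceq-\nabla M_h\preceq\frac t{1+t}\,I .$$

So $w(y)=M_h(y)+ty/(1+t)$ is Lipschitz with constant $\delta t/[(1+t)(1+\delta+t)]$. Also $Ew(Y)=0$ and $E\|Y\|^2\le d(1+\delta+t)$. Therefore

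$$\|w(x)\|\le E\|w(x)-w(Y)\|\le\frac{\delta t}{1+t}\,(\|x\|+\sqrt d)=\frac{\varepsilon t\|x\|}{1+t}.$$

Thus $m(x;h)$ lies between $1-\varepsilon$ and $1+\varepsilon$ times the expression (3). Comparing a maximizer with $h=1$ gives (12). ∎

The case $\delta=0$ is Theorem 1 of [5]. At the typical distance $\sigma\sqrt d$ from the mean, the relative error is $O(\sqrt\delta)$ as $\delta\to0$, uniformly in the dimension.

## 4 Discussion

The normal assumption plays two different roles in [5]. It is necessary for the selected scale to be exactly constant. It is not needed for the order of magnitude to be right at most points, where log-concavity and a bounded condition number suffice.

The exponents in (8) were not optimized, and its constant depends on the one in (4). We have not bounded the sample size needed to approach the limit (1). The best exponents, overlapping clusters, and kernels other than the normal remain open.

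## APPENDIX

The first three parts use the normalization and notation of Section 2.2.

### Coupling with a Normal Vector

We use the Knothe–Rosenblatt coupling [11]. Differential entropy is denoted by $\mathcal H$.

**Lemma 3** *Let $\xi$ be a random vector in $R^d$ with finite second moment. Suppose that, for each $k\le d$, the vector $(\xi_1,\dots,\xi_k)$ has a density bounded by $B^k$. Then there is a standard normal vector $\zeta$, a function of $\xi$, such that for all $\lambda_1\ge\dots\ge\lambda_d\ge0$,*

$$\sum_i\lambda_iE[\xi_i\zeta_i]\ge\frac1{B\sqrt{2\pi e}}\sum_i\lambda_i .$$

**Proof** Let $U$ be a real variable with a density, finite variance and finite entropy, and let $G$ be its increasing transform to a standard normal variable. Talagrand's inequality [15] bounds the quadratic transport cost to the standard normal law by twice the relative entropy. Applied to $sU$, $s>0$, it reads

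$$E(sU-G)^2\le s^2EU^2+\log2\pi-2\mathcal H(U)-2\log s .$$

The choice $s=\sqrt{2\pi e}\,e^{-\mathcal H(U)}$ gives $E[UG]\ge e^{\mathcal H(U)}/\sqrt{2\pi e}$.

Let $\zeta_i$ be this transform of $\xi_i$, taken conditionally on $\xi_1,\dots,\xi_{i-1}$. The $\zeta_i$ are independent standard normal variables. By Jensen's inequality,

$$E[\xi_i\zeta_i]\ge e^{\mathcal H(\xi_i\mid\xi_1,\dots,\xi_{i-1})}/\sqrt{2\pi e}.$$

The chain rule and the arithmetic–geometric mean inequality give, for every $k$,

$$\frac1k\sum_{i\le k}E[\xi_i\zeta_i]\ge\frac{e^{\mathcal H(\xi_1,\dots,\xi_k)/k}}{\sqrt{2\pi e}}\ge\frac1{B\sqrt{2\pi e}} .$$

Multiply by $k(\lambda_k-\lambda_{k+1})$, with $\lambda_{d+1}=0$, and sum over $k$. ∎

### Proof of the Bound for Moderate Bandwidths (Lemma 1)

Let $\alpha>0$ be the probability in Lemma 1, and let $X'$ have the law of $X$ conditioned on that event. Work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$. By (4), the first $k$ of the variables $\xi_i=X_i'/\sigma_i$ have a density bounded by $C_0^k/\alpha\le(C_0/\alpha)^k$. Lemma 3, with $\lambda_i=\sigma_i^2$, gives a standard normal $\zeta$ such that

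$$E[X'\cdot\Sigma^{1/2}\zeta]\ge c\,\alpha D. \tag{A.1}$$

Let $X$, $X'$ and a standard normal $\zeta'$ be independent. Put

$$Z=\Sigma^{1/2}\zeta+(I-\Sigma)^{1/2}\zeta',\qquad Y=X+hZ .$$

Then $Z$ is standard normal and independent of $X$, so (5) applies.

Inequality (6) can be written $(M_h(y)-M_h(x))\cdot(a(y)-a(x))\le0$. Take $y=Y$ and $x=X'$, and use $-M_h(Y)=hZ+X-a(Y)$. This gives

$$hZ\cdot a(X')\le-M_h(Y)\cdot a(Y)+M_h(X')\cdot(a(Y)-a(X'))-(X-a(Y))\cdot a(X'). \tag{A.2}$$

Since $a(Y)=E[X\mid Y]$, both $E\|a(Y)\|^2$ and $E\|X-a(Y)\|^2$ are at most $D$, and

$$-E[M_h(Y)\cdot a(Y)]=E[Y\cdot X]-E\|a(Y)\|^2\le D .$$

Also $\|M_h(X')\|\le\sqrt D$ and $\|a(X')\|\le2R\sqrt D$. Taking expectations in (A.2),

$$h\,E[a(X')\cdot\Sigma^{1/2}\zeta]\le D+(1+2R)D+2RD\le6RD .$$

Finally, $h=R/\varepsilon$, $\|X'-a(X')\|\le\varepsilon\sqrt D$ and $E\|\Sigma^{1/2}\zeta\|\le\sqrt D$. The left side of (A.1) is therefore at most $7\varepsilon D$, and $\alpha\le C_1\varepsilon$. ∎

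### Proof of the Bound for Small Bandwidths (Lemma 2)

Let $v_t=-\nabla\log p_t$, and let $F(t)=E\|v_t(Y)\|^2$ be the Fisher information of $p_t$. We first bound $F$ by comparing a normal vector with a log-concave one. Comparisons of this kind for norms, with a logarithmic loss in $d$, appear in [1]. Here a weakly correlated coupling avoids any loss in the dimension.

**Lemma 4** *For all $t=h^2>0$, we have $tF(t)\le C\,d\,(\kappa^2h)^{2/3}$.*

**Proof** Write $v=v_t$ and $u=\log p_t$. The field $v$ is Lipschitz, and integration by parts gives

$$Ev(Y)=0,\qquad E[v(Y)\cdot Y]=d,\qquad J:=E[v(Y)v(Y)^\top]=E\nabla v(Y).$$

Since $0\preceq\nabla v\preceq I/t$ and $F=\mathrm{tr}\,J$, the number $\theta=tF/d$ lies in $(0,1]$.

Let $X'$ have density $f$ and any joint law with $Y$. Concavity of $u$ gives $v(Y)\cdot X'\le v(Y)\cdot Y+u(Y)-u(X')$. Jensen's inequality gives $Eu(Y)\le Eu(X)=Eu(X')$. Hence

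$$E[v(Y)\cdot X']\le d . \tag{A.3}$$

We now choose the joint law. Work in an eigenbasis of $J$, with decreasing eigenvalues. By (4), the $k$-dimensional marginals of $f$ are bounded by $(C_0\kappa)^k$. Lemma 3 gives a standard normal $\zeta$ with

$$E[X'\cdot J\zeta]\ge\beta F,\qquad\beta=(C_0\kappa\sqrt{2\pi e})^{-1}.$$

Let $X$, $X'$ and a standard normal $\zeta'$ be independent. For $0<\rho<1$, put $Z=\rho\zeta+\sqrt{1-\rho^2}\,\zeta'$ and $Y=X+hZ$.

The function $w(z)=Ev(X+hz)$ satisfies $Ew(Z)=0$ and $E\|w(Z)\|^2\le F$. Write its orthogonal Hermite expansion as $w=\sum_{k\ge1}w_k$, where $w_k$ has degree $k$. Then $w_1(z)=(E\nabla w(Z))\,z=hJz$, and Mehler's formula gives $E[w_k(Z)\mid X']=\rho^kw_k(\zeta)$. By orthogonality, the Cauchy–Schwarz inequality and $E\|X'\|^2\le d$,

$$E[v(Y)\cdot X']=\sum_{k\ge1}\rho^kE[w_k(\zeta)\cdot X']\ge\rho h\beta F-\rho^2\sqrt{Fd}. \tag{A.4}$$

Combining (A.3) and (A.4) and multiplying by $h/d$, we obtain $\rho\beta\theta-\rho^2\sqrt\theta\le h$. The choice $\rho=\beta\sqrt\theta/2$ gives $\theta^{3/2}\le4h/\beta^2$. ∎

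To prove Lemma 2 we must treat all small bandwidths at once, and pass from the noisy point $Y$ to the data point $X$.

Let $W_t$ be a Brownian motion independent of $X$, and put $Y_t=X+W_t$. Read with $t$ decreasing, this is a form of Eldan's stochastic localization [7]. Let $\phi_s$ be the $N(0,sI)$ density. For $0<s<t$, the Markov property and Bayes' formula give

$$E[v_s(Y_s)\mid Y_r,\ r\ge t]=-\frac{(\phi_{t-s}*\nabla p_s)(Y_t)}{p_t(Y_t)}=v_t(Y_t).$$

Thus $v_t(Y_t)$ is a continuous martingale as $t$ decreases. Define

$$G(x)=E\sup_{0<t\le h_0^2}t\,\|v_t(x+W_t)\|^2 .$$

Put $t_j=2^{-j}h_0^2$. Doob's $L^2$ inequality on each interval $[t_{j+1},t_j]$, followed by Lemma 4, yields

$$EG(X)\le\sum_{j\ge0}4t_jF(t_{j+1})\le C\,d\,(\kappa^2h_0)^{2/3}. \tag{A.5}$$

Now fix $x$ and $h\le h_0$. By (5), $E\|M_h(x+W_t)\|^2\le tG(x)$. Apply (6) with $y=x+W_t$. Since $EW_t=0$,

$$E\|M_h(x+W_t)-M_h(x)\|^2\le-E[M_h(x+W_t)\cdot W_t]\le t\sqrt{d\,G(x)} .$$

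It follows that $m(x;h)^2\le2G(x)+2\sqrt{d\,G(x)}$ for every $h\le h_0$. Average over $x$, and use (A.5), Jensen's inequality and $\kappa^2h_0\le1$. This proves Lemma 2. ∎

### Absence of Complex Zeros

We touch the zero set with a real hypersurface that is noncharacteristic for the Laplacian. This idea comes from Zerner's continuation theorem for linear equations [16].

**Lemma 5** *Let $p$ be entire on $\mathbb C^d$, with no zeros on $R^d$. If the function $N$ in (11) vanishes identically, then $p$ has no zeros.*

**Proof** Suppose that $p$ has zeros. The function

$$\Psi(z)=\|\mathrm{Im}\,z\|+\tfrac12\sqrt{1+\|\mathrm{Re}\,z\|^2}$$

tends to infinity with $\|z\|$, so it attains its minimum over the zero set at some $z_0$. As $\mathrm{Im}\,z_0\ne0$, the function $\Psi$ is smooth near $z_0$. Its differential there is $w\mapsto\mathrm{Re}(\nu\cdot w)$, where $\nu=\alpha-i\beta$ for real vectors with $\|\alpha\|<\frac12$ and $\|\beta\|=1$. Thus $\mathrm{Re}(\nu\cdot\nu)<0$, and in particular $\nu\cdot\nu\ne0$.

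Let $T$ be the lowest nonzero homogeneous term in the Taylor series of $p$ at $z_0$, and let $k\ge1$ be its degree. As $\varepsilon\downarrow0$, the functions $\varepsilon^{-k}p(z_0+\varepsilon w)$ converge to $T(w)$ locally uniformly. On any compact subset of the half-space $\mathrm{Re}(\nu\cdot w)<0$ they have no zeros for small $\varepsilon$, by the minimality of $\Psi(z_0)$.

By Hurwitz's theorem, $T$ has no zeros in this half-space. By homogeneity, it has none where $\nu\cdot w\ne0$. Every irreducible factor of $T$ therefore divides $\nu\cdot w$, and $T(w)=\lambda(\nu\cdot w)^k$ with $\lambda\ne0$.

Suppose that $k\ge2$. In the expansion of (11) at $z_0$, the first term has order at least $3k-2$. The other two contribute, in degree $3k-4$,

$$\lambda^3\left[k^2(k-1)(k-2)-k^3(k-1)\right](\nu\cdot\nu)^2(\nu\cdot w)^{3k-4}.$$

The bracket equals $-2k^2(k-1)\ne0$, which contradicts $N=0$. Hence $k=1$, and $Q=\nabla p\cdot\nabla p$ satisfies $Q(z_0)=\lambda^2\,\nu\cdot\nu\ne0$.

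Let $L=\nabla p\cdot\nabla$, so that $Lp=Q$ and $N=pQ+p\,L\Delta p-Q\,\Delta p$. Evaluating at $z_0$ gives $\Delta p(z_0)=0$. Applying $L$ gives

$$LN=Q^2-\Delta p\;LQ+p\,(LQ+L^2\Delta p).$$

At $z_0$ this equals $Q(z_0)^2\ne0$, again contradicting $N=0$. ∎

## References

[1] P. Bizeul, B. Klartag, "Distances Between Non-Symmetric Convex Bodies: Optimal Bounds up to Polylog Factors," preprint, 2025.

[2] H.J. Brascamp, E.H. Lieb, "On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems, Including Inequalities for Log Concave Functions, and with an Application to the Diffusion Equation," *J. Funct. Anal.*, 22:366–389, 1976.

[3] A. Bugeau, P. Pérez, "Bandwidth Selection for Kernel Estimation in Mixed Multi-Dimensional Spaces," INRIA Research Report 6286, 2007. arXiv:0709.1920.

[4] D. Comaniciu, "An Algorithm for Data-Driven Bandwidth Selection," *IEEE Trans. Pattern Anal. Machine Intell.*, 25(2):281–288, 2003.

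[5] D. Comaniciu, V. Ramesh, P. Meer, "The Variable Bandwidth Mean Shift and Data-Driven Scale Selection," *IEEE Int'l Conf. Comp. Vis.*, Vol. 1, 438–445, 2001.

[6] H. Cramér, "Über eine Eigenschaft der normalen Verteilungsfunktion," *Math. Z.*, 41:405–414, 1936.

[7] R. Eldan, "Thin Shell Implies Spectral Gap up to Polylog via a Stochastic Localization Scheme," *Geom. Funct. Anal.*, 23:532–569, 2013.

[8] M. Fradelizi, "Sections of Convex Bodies Through Their Centroid," *Arch. Math.*, 69:515–522, 1997.

[9] Q. Guan, "A Note on Bourgain's Slicing Problem," arXiv:2412.09075, 2024.

[10] B. Klartag, J. Lehec, "Affirmative Resolution of Bourgain's Slicing Problem Using Guan's Bound," *Geom. Funct. Anal.*, 2025. Formula numbers refer to arXiv:2412.15044.

[11] H. Knothe, "Contributions to the Theory of Convex Bodies," *Michigan Math. J.*, 4:39–52, 1957.

[12] T. Lindeberg, "Edge Detection and Ridge Detection with Automatic Scale Selection," *Int. J. Comp. Vision*, 30(2):117–154, 1998.

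[13] K. Okada, D. Comaniciu, A. Krishnan, "Scale Selection for Anisotropic Scale-Space: Application to Volumetric Tumor Characterization," *IEEE Conf. Comp. Vis. Patt. Recogn.*, 2004.

[14] A. Prékopa, "On Logarithmic Concave Measures and Functions," *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.

[15] M. Talagrand, "Transportation Cost for Gaussian and Other Product Measures," *Geom. Funct. Anal.*, 6:587–600, 1996.

[16] M. Zerner, "Domaines d'holomorphie des fonctions vérifiant une équation aux dérivées partielles," *C. R. Acad. Sci. Paris*, 272:1646–1648, 1971.
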